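\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Correct Estimation of the Powertrain Time Constants with Length-Independent Tracking in Adaptive Vehicular Platooning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite adaptive platooning can track a reference model and estimate a powertrain time constant under finite excitation. This guarantee concerns one predecessor-follower pair and needs acceleration measurements. This work gives a protocol with guarantees for the entire platoon. Each follower measures only distance, velocity and relative velocity, and receives one scalar from its predecessor. For the third-order model with constant time headway, exact measurements and unconstrained inputs, all positions and velocities stay within a prescribed distance of an ideal platoon driven by the leader alone. This distance does not depend on the number $N$ of followers, the unknown time constants, bounded input disturbances, message losses, or gear shifts at known instants. Without disturbances, each estimate converges exponentially if the acceleration of that vehicle is not constant after its last shift. The tracking errors then decay exponentially once shifts and losses stop, with or without excitation. For uniformly bounded data the inputs are bounded independently of $N$, given a gain and dwell-time condition on the shifts and, under disturbances, a known upper bound on the time constants. In contrast, the existing composite protocol can have position errors of order $\sqrt N$ without disturbances, and disturbances of size $O(1/\sqrt N)$ can cause a collision.
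\end{abstract}

\begin{IEEEkeywords}
Longitudinal platooning, adaptive output feedback, powertrain time constant, finite excitation, string stability.
\end{IEEEkeywords}

\section{Introduction}
A longitudinal platooning protocol must regulate each inter-vehicle distance and keep errors from building up along the string. With known powertrain time constants and a constant time headway, one can decouple each spacing error from the motion of the predecessor~\cite{WB}. With unknown time constants, adaptation recovers this decoupling only asymptotically. In the meantime every vehicle makes an error, and all vehicles behind it react to that error. This work is concerned with estimating the time constants correctly while keeping the accumulated error below a prescribed level, for any platoon length.

\subsection{Related work on adaptive platooning and relaxed excitation}
Adaptive disturbance decoupling was developed in~\cite{LB1} with Model Reference Adaptive Control (MRAC), and an output-feedback version is in~\cite{LB2}. Correct estimation without persistent excitation was obtained in~\cite{CL} from stored samples of the acceleration derivative.

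The starting point of this study is Theorem~2 of Wen, Baldi, Wang, Yu and Liu~\cite{Wen}, which builds on the Composite MRAC (C-MRAC) of~\cite{Cho}. For one pair of vehicles with measured accelerations, it gives asymptotic tracking and, under Finite Excitation (FE), correct estimation. Output feedback, gear switching and communication losses are left there for future work. Recent finite-time and fixed-time estimators~\cite{Saoud,Paul} speed up convergence for a single plant, which is a separate question from error propagation along a string.

Pandey, Basu Roy and Baldi~\cite{Pandey} introduced a virtual platoon driven by the leader alone, and used it to prove collision avoidance during adaptation. We adopt this concept. Their design uses the full state, and its user-defined bound is on the error between each vehicle and its own reference model.

\subsection{Related work on long platoons}
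Prescribed performance control keeps local spacing errors in given envelopes~\cite{Verginis}. For second-order vehicles, funnel control gives safety and length-independent velocity and input bounds when the masses eventually decrease geometrically along the string~\cite{BB}. Input constraints are treated in~\cite{Trakas}. Disturbance string stability is obtained in~\cite{BJ} with leader information. Farnam and Sarlette~\cite{FS} showed that integral action combined with a time headway rejects distributed disturbances in an $(L_2,\ell_2)$ sense. We use integral action for a related purpose, namely to bound absolute position errors in amplitude.

\subsection{Contribution of this study}
We propose an adaptive output-feedback protocol for the model of~\cite{Wen}, extended with input disturbances, message losses and gear shifts at known instants. As in~\cite{Wen}, measurements are exact and inputs are unconstrained.
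\begin{itemize}
\item[1)] As compared to~\cite{Wen,CL}, tracking and correct estimation under FE are obtained in the nominal setting without measuring the acceleration of any follower. Under disturbances and FE, the estimation error has an explicit bound (Theorem~\ref{th:main}).
\item[2)] As compared to the local bounds in~\cite{Pandey,Verginis}, the designer prescribes the position and velocity errors with respect to the whole virtual platoon, with one design for all lengths (Theorem~\ref{th:main}). For uniformly bounded data, and under the conditions of Theorem~\ref{th:unif} on shifts and disturbances, the inputs have a length-independent bound too. We know of no earlier adaptive predecessor-following protocol with these properties.
\item[3)] The protocol of~\cite{Wen} and standard MRAC admit no length-independent bound on the position errors, even without disturbances (Theorem~\ref{th:neg}).
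\end{itemize}
Section~II states the problem and Section~III solves it. Section~IV is an analytical comparison with existing schemes, and Section~V concludes.

{\it Notations}: $\|f\|_t$ is the essential supremum of $|f|$ on $[0,t]$, and $\|f\|$ is the one on $[0,\infty)$. For a stable proper transfer function $G$, $Gf$ is the zero-state response to $f$ and $\|G\|$ is the induced gain for this norm. We write $C$ for positive constants that may change from line to line. The vehicle index is omitted when it is clear.

\section{Control Problem Statement}
Consider a leader, indexed $0$, and followers $1,\dots,N$, with
\begin{equation}\label{plant}
\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i=-a_i+u_i+w_i .
\end{equation}
Here $s_i,v_i,a_i$ are position, velocity and acceleration, $u_i$ is the input, and $w_i$ is a bounded measurable disturbance. The leader has $w_0=0$, a constant $\tau_0>0$ and a bounded measurable input.

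For a follower, $\tau_i(t)>0$ is unknown and piecewise constant, with finitely many jumps on bounded intervals. The jumps are called \emph{shifts}. A vehicle knows when it shifts, and its state is continuous across a shift. With time headway $h>0$, let
\begin{equation*}
d_i=s_{i-1}-s_i,\qquad e_i=d_i-hv_i,\qquad \nu_i=v_{i-1}-v_i .
\end{equation*}
A standstill distance $r\ge0$ has been removed by a change of coordinates, so a collision means $d_i\le -r$.

Follower $i$ measures $d_i,v_i,\nu_i$. Each vehicle sends a scalar $\alpha_i$ to the next one, with $\alpha_0=a_0$. Follower $i$ receives $m_i=\alpha_{i-1}$, except on an arbitrary measurable set of \emph{loss} times, where $m_i=0$. The setting of~\cite{Wen}, with no disturbances, shifts or losses, is called \emph{nominal}.

\subsection{Reference Model and Virtual Platoon}
Fix $c_0,c_1>0$, and let $x_i=[e_i\ \nu_i\ a_i]^\top$ and
\begin{equation*}
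\phi_i=h^{-1}(c_0e_i+c_1\dot e_i+a_{i-1}-a_i).
\end{equation*}
This is the regressor of~\cite{Wen}, where $c_0=h\theta_1/\tau_{\bar f}$ and $c_1=h\theta_2/\tau_{\bar f}$. Differentiation gives
\begin{gather}
\ddot e_i+c_1\dot e_i+c_0e_i=h(\phi_i-\dot a_i),\label{edyn}\\
\dot x_i=\bar Ax_i+\bar Ga_{i-1}+\tilde B(\dot a_i-\phi_i),\label{xdyn}
\end{gather}
with $\bar G=[0\ 1\ h^{-1}]^\top$, $\tilde B=[0\ 0\ 1]^\top$ and the Hurwitz matrix
\begin{equation*}
\bar A=\begin{bmatrix}0&1&-h\\0&0&-1\\c_0/h&c_1/h&-c_1-1/h\end{bmatrix}.
\end{equation*}
The reference model of~\cite{Wen} is
\begin{equation}\label{ref}
\dot x_i^{\rm r}=\bar Ax_i^{\rm r}+\bar Ga_{i-1}.
\end{equation}

Since (\ref{ref}) is driven by the physical predecessor, it inherits all errors made upstream. Following~\cite{Pandey}, we also consider the \emph{virtual platoon} given by $\bar s_0=s_0$ and
\begin{equation}\label{virt}
h\dot{\bar s}_i=\bar s_{i-1}-\bar s_i-\bar e_i,\qquad
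\ddot{\bar e}_i+c_1\dot{\bar e}_i+c_0\bar e_i=0,
\end{equation}
with $\bar s_i(0)=s_i(0)$, $\bar e_i(0)=e_i(0)$ and $\dot{\bar e}_i(0)=0$. Its velocities $\bar v_i$ and accelerations $\bar a_i$ satisfy $\bar v_i(0)=v_i(0)$, $\bar a_i(0)=\nu_i(0)/h$ and
\begin{equation}\label{abar}
h\dot{\bar a}_i=\bar a_{i-1}-\bar a_i-\ddot{\bar e}_i .
\end{equation}
Thus $\bar x_i=[\bar e_i\ \ \bar v_{i-1}-\bar v_i\ \ \bar a_i]^\top$ obeys (\ref{ref}) with $\bar a_{i-1}$ in place of $a_{i-1}$. In other words, (\ref{virt}) is a platoon in which every vehicle knows its time constant. Only the local signal $\bar e_i$ is computed on board.

Write $\tilde s_i=s_i-\bar s_i$, and likewise $\tilde v_i,\tilde a_i,\tilde e_i$. With $H(s)=1/(hs+1)$,
\begin{equation}\label{chain}
h\tilde v_i=\tilde s_{i-1}-\tilde s_i-\tilde e_i,\qquad
\tilde s_i=-\sum_{n=1}^{i}H^n\tilde e_{i-n+1}.
\end{equation}

\subsection{Control Problem}
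\begin{definition}[Finite Excitation]
Vehicle $i$ satisfies FE over $[t_s,t_e]$ if $\int_{t_s}^{t_e}\dot a_i^2>0$, that is, if $a_i$ is not constant there.
\end{definition}

This is the physical condition used in~\cite{Wen}, and no estimator can do without it. If $w_i=0$ and $a_i$ is constant, then $u_i=a_i$ and every value of $\tau_i$ explains the data.

\textbf{Control Problem:} Design a protocol, independent of $N$, that keeps all $\tilde s_i$ and $\tilde v_i$ within prescribed bounds at all times. In the nominal setting it must also meet the two goals of~\cite{Wen}: $x_i-x_i^{\rm r}\to0$ and, under FE, convergence of an estimate $\hat\tau_i$ to $\tau_i$. $\hfill\diamond$

\section{Length-Independent Adaptive Platooning}
The design is modular in the sense of~\cite{KKK}: the controller enforces the bounds for any locally bounded estimate, and the estimator works for any input. The design parameters are
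\begin{equation}\label{par}
\varepsilon,\theta,\gamma,\gamma_{\rm C}>0,\qquad \lambda\ge5/h,\qquad \tau_M\in(0,\infty].
\end{equation}
We require $\tau_i(t)\le\tau_M$ and $0<\hat\tau_i(0)\le\tau_M$. The choice $\tau_M=\infty$ uses no prior knowledge. Let $\lambda_1=\lambda+4/h$ and $F(s)=\lambda/(s+\lambda)$.

\subsection{Control Design}
Every term of the sum in (\ref{chain}) has gain $\|H^n\|=1$, so small spacing errors are not enough. We will force each $\tilde e_i$ to be the response of $(1-H)^3$ to a small signal. The next lemma, a standard type of smoothing estimate for convolution powers, shows why.

\begin{lemma}\label{lem:sum}
Let $\Lambda_n$ be the impulse response of $H^n(1-H)^3$. Then
\begin{equation*}
\sum_{n\ge1}\|H^n(1-H)^3\|\le9,\qquad
\sum_{n\ge1}|\Lambda_n(t)|\le \frac{C}{(1+t)^{3/2}},
\end{equation*}
where $C$ depends only on $h$.
\end{lemma}
\begin{proof}
Rescale time so that $h=1$. Let $\pi_n(t)=t^ne^{-t}/n!$ for $n\ge0$, and $\pi_n=0$ for $n<0$. For $n\ge1$, the impulse response of $H^n(1-H)$ is $\pi_{n-1}-\pi_n=\dot\pi_n$. The function $\pi_n$ rises from zero to its maximum at $t=n$ and then decays to zero. By Stirling's inequality,
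\begin{equation*}
\|H^n(1-H)\|=2\pi_n(n)\le\sqrt{2/(\pi n)}\le0.8/\sqrt n .
\end{equation*}
Also $\|1-H\|\le2$. The terms $n=1,2$ of the first series are therefore at most $3.2$ and $1.28$. For $j\ge1$, each of the terms $n=3j,3j+1,3j+2$ is at most $\|H^j(1-H)\|^3\le0.512\,j^{-3/2}$. Since $\sum j^{-3/2}<2.62$, the total is below $9$.

For the second series, $\Lambda_n=\pi_{n-1}-3\pi_n+3\pi_{n+1}-\pi_{n+2}$ is a third difference in $n$. The Poisson sequence $(\pi_n(t))_n$ is the threefold convolution of $(\pi_n(t/3))_n$. The latter is unimodal in $n$, so its first difference has $\ell_1$ norm $2\max_n\pi_n(t/3)$. Hence
\begin{equation*}
\sum_n|\Lambda_n(t)|\le\big(2\max_n\pi_n(t/3)\big)^3 .
\end{equation*}
The maximum is at most $1$ and is attained at $n=\lfloor t/3\rfloor$. For $t\ge3$ it is at most $\pi_n(n)\le0.4/\sqrt n$.
\end{proof}

Each follower sets $\zeta_0=e-\bar e$ and runs three integrators $h\dot\zeta_j=\zeta_{j-1}$, $\zeta_j(0)=0$, $j=1,2,3$. Define
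\begin{equation}\label{zalpha}
\begin{aligned}
z&=\zeta_0+3\zeta_1+3\zeta_2+\zeta_3,\\
\alpha&=h^{-1}(\nu-\dot{\bar e})+h^{-2}(3\zeta_0+3\zeta_1+\zeta_2),
\end{aligned}
\end{equation}
where $\alpha$ is the transmitted scalar. Then $z(0)=0$ and $z=(h\frac{d}{dt}+1)^3\zeta_3$, with $\zeta_3$ starting at rest. Hence
\begin{equation}\label{zeta}
\zeta_j=H^j(1-H)^{3-j}z,\qquad j=0,\dots,3 .
\end{equation}

The missing acceleration is replaced by two input-output filters in the style of~\cite{Kreis},
\begin{equation}\label{bp}
\dot b=\lambda(a-b),\qquad \dot p=-\lambda p+u-a,
\end{equation}
with $b(0)=p(0)=0$. They are implemented without $a$ through the states $b-\lambda v$ and $p+v$, whose derivatives are $-\lambda b$ and $-\lambda p+u$. The controller is
\begin{equation}\label{ctrl}
\begin{aligned}
u&=\alpha+\tau^{\rm c}\psi-\lambda_1p+U'(z),\\
\psi&=\frac{m-\alpha-\ddot{\bar e}}{h}-\frac{6\zeta_0+8\zeta_1+3\zeta_2}{h^3}+\lambda_1(\alpha-b),
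\end{aligned}
\end{equation}
where $\tau^{\rm c}=\min\{\max\{\hat\tau,0\},\tau_M\}$ and $U$ is a barrier function, as in funnel and barrier Lyapunov designs~\cite{IRS,Tee}:
\begin{equation*}
U(z)=\frac{\theta z^2}{2(1-z^2/\varepsilon^2)},\qquad |z|<\varepsilon .
\end{equation*}
It satisfies $zU'(z)\ge2U(z)\ge\theta z^2$.

For the analysis, let $y=\alpha-a$, so that $y_0=0$, and let $\omega=\tau(a-b)-p$. Between shifts, (\ref{plant}) and (\ref{bp}) give
\begin{equation}\label{omega}
\dot\omega=-\lambda\omega+w .
\end{equation}
Differentiating (\ref{zalpha}) gives $\dot z=hy$ and
\begin{equation*}
\dot\alpha=\psi-\lambda_1(\alpha-b)+4y/h+(a_{i-1}-m)/h .
\end{equation*}
Substitute this, (\ref{ctrl}) and $p=\tau(a-b)-\omega$ into $\tau\dot y=\tau\dot\alpha+a-u-w$. With $\beta=\lambda+1/\tau$, the error dynamics are
\begin{equation}\label{err}
\dot z=hy,\qquad \dot y=-\beta y-U'(z)/\tau+f,
\end{equation}
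where $f=g-y_{i-1}/h$ and
\begin{equation}\label{gdef}
g=-\frac{(\tau^{\rm c}-\tau)\psi+\lambda_1\omega+w}{\tau}+\frac{\alpha_{i-1}-m}{h}.
\end{equation}
The damping in (\ref{err}) exceeds $\lambda$, although neither $y$ nor $\tau$ is available to the controller.

\subsection{Estimator Design}
The estimator is restarted at time $0$ and at every shift of the vehicle. Let $t_r$ be the latest restart. With zero values at $t_r$, let
\begin{equation*}
\dot\chi_0=-\lambda\chi_0+\lambda\dot b,\qquad \dot\xi_0=-\lambda\xi_0+\lambda^2p,
\end{equation*}
where the first filter is implemented through $\chi_0-\lambda b$.

The unknown acceleration at $t_r$ leaves in these signals a multiple of $\sigma(t)=\lambda(t-t_r)e^{-\lambda(t-t_r)}$. An estimator with memory could keep this bias forever. In the spirit of algebraic identification~\cite{Fliess}, we remove it with an annihilator:
\begin{equation*}
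(\mathcal Aq)(t)=4\lambda\Big[q(t)\int_{t_r}^t\sigma^2-\sigma(t)\int_{t_r}^t\sigma q\Big].
\end{equation*}
Set $\chi=\mathcal A\chi_0$ and $\xi=\mathcal A\xi_0$. The adaptive law is
\begin{equation}\label{law}
\begin{gathered}
\dot\Omega=k(\chi^2-\Omega),\qquad \dot M=k(\chi\xi-M),\\
k=\gamma\max\{\chi^2-\Omega,0\},\qquad
\dot{\hat\tau}=-\gamma_{\rm C}(\Omega\hat\tau-M),
\end{gathered}
\end{equation}
with $\Omega(t_r)=M(t_r)=0$ and $\hat\tau$ continuous at restarts. This is a locally Lipschitz version of the peak-holding memory of~\cite{Cho,Wen}. Let $\tilde\tau=\hat\tau-\tau$.

\begin{lemma}\label{lem:est}
Let $D=\|w\|$. From $t_r$ until the next shift:
\begin{enumerate}
\item $\Omega$ is nondecreasing, and $\Omega(T)>0$ if and only if FE holds over $[t_r,T]$;
\item $\dot{\tilde\tau}=-\gamma_{\rm C}\Omega\tilde\tau+\gamma_{\rm C}(M-\tau\Omega)$, with $|M-\tau\Omega|\le3D\sqrt\Omega$.
\end{enumerate}
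\end{lemma}
\begin{proof}
Let $F$ start at $t_r$. We have $\chi_0=\lambda F(a-b)$ and $\tau\chi_0-\xi_0=\lambda F\omega$. From (\ref{omega}) and $\frac{d}{dt}(a-b)=-\lambda(a-b)+\dot a$,
\begin{equation}\label{regr}
\begin{aligned}
\chi_0&=\lambda\big(a(t_r)-b(t_r)\big)\sigma+F^2\dot a,\\
\tau\chi_0-\xi_0&=\lambda\omega(t_r)\sigma+F^2w .
\end{aligned}
\end{equation}
Clearly $\mathcal A\sigma=0$. Conversely, suppose $\mathcal Aq=0$ on $[t_r,T]$ for a continuous $q$. Then $\int_{t_r}^t\sigma q/\int_{t_r}^t\sigma^2$ has zero derivative on $(t_r,T]$, so $q$ is a multiple of $\sigma$.

Thus $\chi=0$ on $[t_r,T]$ exactly when $F^2\dot a$ is a multiple of $\sigma$ there. Applying $(\frac{d}{dt}+\lambda)^2$ shows that this means $\dot a=0$ almost everywhere. Since $\dot\Omega=\gamma\max\{\chi^2-\Omega,0\}^2$, item~1 follows.

Next, $0\le\sigma\le1/e$, $\int_{t_r}^\infty\sigma=1/\lambda$ and $\int_{t_r}^\infty\sigma^2=1/(4\lambda)$. So $\mathcal A$ has gain at most $1+4/e<3$, and (\ref{regr}) gives $|\xi-\tau\chi|\le3D$. With $\varrho(\ell)=k(\ell)\exp(-\int_\ell^tk)$,
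\begin{equation*}
\Omega(t)=\int_{t_r}^t\varrho\chi^2,\qquad M(t)-\tau\Omega(t)=\int_{t_r}^t\varrho\chi(\xi-\tau\chi).
\end{equation*}
As $\varrho\ge0$ and $\int_{t_r}^t\varrho\le1$, the Cauchy--Schwarz inequality gives item~2.
\end{proof}

Item~2 implies $\frac{d}{dt}\tilde\tau^2\le\frac92\gamma_{\rm C}D^2$ between shifts, so $\hat\tau$ is bounded on bounded intervals. If $w=0$, then $\dot{\tilde\tau}=-\gamma_{\rm C}\Omega\tilde\tau$. In that case $\hat\tau$ stays in the convex hull of $\hat\tau(0)$ and the past values of $\tau$, and so $\tau^{\rm c}=\hat\tau>0$.

\subsection{Stability Analysis}
The main result is the following.

\begin{theorem}\label{th:main}
Consider the platoon (\ref{plant}) with the controller (\ref{ctrl}), the adaptive law (\ref{law}) and parameters as in (\ref{par}). For any $N$, any initial vehicle states, any bounded $u_0$ and $w_i$, and any shifts and losses, the closed loop has a unique solution on $[0,\infty)$. Moreover:
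\begin{enumerate}
\item For all $i$ and all $t\ge0$,
\begin{equation}\label{tube}
|s_i(t)-\bar s_i(t)|\le9\varepsilon,\quad |v_i(t)-\bar v_i(t)|\le26\varepsilon/h .
\end{equation}
\item Suppose that vehicle $i$ has a last restart $t_r$ and satisfies FE over $[t_r,T]$. Then $\Omega_i(T)>0$ and, for $t\ge T$,
\begin{equation}\label{est}
|\tilde\tau_i(t)|\le e^{-\gamma_{\rm C}\Omega_i(T)(t-T)}|\tilde\tau_i(T)|+\frac{3\|w_i\|}{\sqrt{\Omega_i(T)}} .
\end{equation}
If $w_i=0$, then $\hat\tau_i\to\tau_i$ exponentially, and monotonically after $t_r$.
\item Suppose that all $w_i=0$ and that no shift or loss occurs after some time $t_*$. Then $\tilde s_i,\tilde v_i,\tilde a_i$ and $x_i-x_i^{\rm r}$ converge to zero exponentially, with or without FE. The constants in this item may depend on $N$ and on the trajectory.
\end{enumerate}
\end{theorem}
\begin{proof}
Between shifts, the closed loop is measurable in time and locally Lipschitz in the state on the domain $\max_i|z_i|<\varepsilon$. Since $z_i(0)=0$, it has a unique maximal solution on some $[0,t_{\max})$.

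\emph{Step 1: bounds on $[0,t_{\max})$.}
By (\ref{zeta}), $\tilde e_i=(1-H)^3z_i$ and $|\zeta_j|\le2^{3-j}\varepsilon$. Lemma~\ref{lem:sum} and (\ref{chain}) then give $|\tilde s_i|\le9\varepsilon$ and $h|\tilde v_i|\le(9+9+8)\varepsilon$. This is (\ref{tube}).

From $h\bar a_i=\bar v_{i-1}-\bar v_i-\dot{\bar e}_i$ and $\tilde v_i(0)=0$,
\begin{equation}\label{ab}
\begin{aligned}
\alpha_i-\bar a_i&=\frac{\tilde v_{i-1}-\tilde v_i}{h}+\frac{3\zeta_0+3\zeta_1+\zeta_2}{h^2},\\
b_i&=F\bar a_i+\lambda(1-F)\tilde v_i .
\end{aligned}
\end{equation}
The signals $a_0$, $\ddot{\bar e}_i$ and, by (\ref{abar}), $\bar a_i$ are bounded. Hence $\alpha_i,m_i,b_i,\psi_i$ are bounded. Their bound depends only on the design parameters and on a common bound for $a_0$ and all $\bar a_i,\ddot{\bar e}_i$.

\emph{Step 2: global existence.}
For each follower define
\begin{equation*}
E=\frac{y^2}{2}+\frac{U(z)}{h\tau},\qquad
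V=\frac{y^2+(y+\beta z/h)^2}{4}+\frac{U(z)}{h\tau}.
\end{equation*}
These satisfy
\begin{equation}\label{EV}
\tfrac12E\le V\le\tfrac32E+\beta^2z^2/(2h^2).
\end{equation}
Between shifts, (\ref{err}) gives $\dot E=-\beta y^2+fy$ and
\begin{equation}\label{Vdot}
\begin{aligned}
\dot V&=-\frac{\beta y^2}{2}-\frac{\beta zU'(z)}{2h\tau}+f\Big(y+\frac{\beta z}{2h}\Big)\\
&\le-\beta E+|f|\sqrt{2V}.
\end{aligned}
\end{equation}

Suppose $t_{\max}<\infty$, and take an interval $[t_1,t_{\max})$ without shifts. There $\hat\tau_i$ is bounded by Lemma~\ref{lem:est} and $\omega_i$ by (\ref{omega}). So $g_i$ is bounded by Step~1. From (\ref{Vdot}),
\begin{equation*}
\tfrac{d}{dt}\sqrt{1+V_i}\le(|g_i|+|y_{i-1}|/h)/\sqrt2 .
\end{equation*}
Since $y_0=0$ and $|y_i|\le2\sqrt{V_i}$, all $V_i$ are bounded by induction on $i$. Thus $|z_i|$ stays away from $\varepsilon$, and $a_i=\alpha_i-y_i$, $p_i=\tau_i(a_i-b_i)-\omega_i$ and $u_i$ are bounded. The other states are integrals or weighted averages of bounded signals. The solution stays in a compact subset of the domain, which contradicts maximality. Hence $t_{\max}=\infty$ and item~1 holds.

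\emph{Step 3: estimation.}
By Lemma~\ref{lem:est}, $\Omega(t)\ge\Omega(T)>0$ for $t\ge T$, and
\begin{equation*}
\tfrac{d}{dt}|\tilde\tau|\le-\gamma_{\rm C}\Omega(t)\big(|\tilde\tau|-3\|w\|/\sqrt{\Omega(T)}\big).
\end{equation*}
This gives (\ref{est}). Monotonicity for $w=0$ follows from $\dot{\tilde\tau}=-\gamma_{\rm C}\Omega\tilde\tau$.

\emph{Step 4: tracking.}
Under the hypotheses of item~3, consider $t\ge t_*$. If vehicle $i$ satisfies FE after its last restart, then $\tilde\tau_i$ and $\omega_i$ decay exponentially, and so does $g_i$.

Otherwise, after that restart $a_i$ is constant, $u_i=a_i$, and $\hat\tau_i$ is a positive constant. The same signals then satisfy (\ref{plant}) with $\hat\tau_i$ in place of $\tau_i$. We make this replacement in the definitions of $\omega_i,\beta_i,g_i,E_i,V_i$. Equations (\ref{omega})--(\ref{gdef}) remain valid, now with $\tau^{\rm c}=\tau$. So in both cases $|g_i|\le Ce^{-\mu_0t}$ for some $\mu_0>0$.

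By (\ref{EV}) and $z^2\le2h\tau E/\theta$, there is $\mu_1>0$ such that $\beta E\ge2\mu_1V$ for all followers. Young's inequality gives
\begin{equation*}
\dot E\le-\frac{\lambda y^2}{2}+\frac{f^2}{2\lambda},\qquad
\dot V\le-\mu_1V+\frac{f^2}{2\mu_1}.
\end{equation*}
Let $W=E+\mu_1V/\lambda$, so that $W\le(2+\mu_1/\lambda)V$. Since $h\lambda\ge5$, we have $f^2/\lambda\le2g^2/\lambda+\lambda y_{i-1}^2/4$. For a small enough $\mu\in(0,\mu_0)$,
\begin{equation*}
\dot W_i\le-2\mu W_i-\tfrac\lambda2y_i^2+\tfrac\lambda4y_{i-1}^2+\tfrac2\lambda g_i^2 .
\end{equation*}
Set $I_i(t)=\frac\lambda2\int_{t_*}^te^{2\mu\ell}y_i^2(\ell)d\ell$. Integration yields
\begin{equation*}
e^{2\mu t}W_i(t)+I_i(t)\le C_*+\tfrac12I_{i-1}(t),\qquad I_0=0,
\end{equation*}
for a constant $C_*$. By induction the left side is at most $2C_*$, and therefore
\begin{equation}\label{decay}
|z_i(t)|+|y_i(t)|\le Ce^{-\mu t}.
\end{equation}
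Here $C$ and $\mu$ depend only on the design parameters, on $t_*$, and on common bounds for $\tau_i$, $1/\tau_i$, $V_i(t_*)$ and the decay of $g_i$.

By (\ref{zeta}) and (\ref{chain}), the signals $\zeta_j,\tilde s_i,\tilde v_i$ decay exponentially. By (\ref{ab}), so does $\tilde a_i=\alpha_i-\bar a_i-y_i$, and hence so does $x_i-\bar x_i$. Finally, $x_i^{\rm r}-\bar x_i$ is the state of a system with Hurwitz matrix $\bar A$ and input $\tilde a_{i-1}$. This proves item~3.
\end{proof}

For $N=1$ and $\tau_M=\infty$ in the nominal setting, items~2 and~3 give both conclusions of~\cite[Theorem~2]{Wen} without measuring the acceleration of the follower. Item~1 yields practical string stability and safety at all times.

\begin{corollary}\label{cor}
In Theorem~\ref{th:main}, suppose that all $e_i(0)=0$, and that all $v_i(0)$ and $v_0(t)$ lie in $[v_L,v_U]$. Then, for all $i$ and $t$,
\begin{equation*}
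v_L-\frac{26\varepsilon}{h}\le v_i\le v_U+\frac{26\varepsilon}{h},\qquad d_i\ge hv_L-18\varepsilon .
\end{equation*}
If $18\varepsilon<r+hv_L$, there is no collision for any $N$.
\end{corollary}
\begin{proof}
Here $\bar e_i=0$, so $h\dot{\bar v}_i=\bar v_{i-1}-\bar v_i$ and $\bar v_i\in[v_L,v_U]$ by induction. Also $\bar s_{i-1}-\bar s_i=h\bar v_i$. Now apply (\ref{tube}).
\end{proof}

A barrier could in principle enforce (\ref{tube}) with inputs that grow along the string. The next result gives conditions that exclude this.

\begin{theorem}\label{th:unif}
In Theorem~\ref{th:main}, let $\|a_0\|$ and all of $|e_i(0)|$, $|\nu_i(0)|$, $|a_i(0)|$, $\|w_i\|$, $\hat\tau_i(0)$, $\tau_i(t)$, $1/\tau_i(t)$, $i\ge1$, be at most $R$.
\begin{enumerate}
\item Assume that $\tau_M<\infty$ or that all $w_i=0$. Assume also that the shifts of each vehicle are at least $T_d$ apart and change $\tau_i$ by a factor in $[1/\rho,\rho]$, where
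\begin{equation}\label{dwell}
(5\rho-4)\Big(e^{-\lambda T_d/3}+\frac{3\sqrt2}{h\lambda}\Big)<1 .
\end{equation}
Then $\|a_i\|+\|u_i\|\le C$ for all followers.
\item In the nominal setting, assume $\|a_i-a_i(0)\|_T\ge\Delta>0$ for all followers. Then, for some $\mu>0$ and all $i,t$,
\begin{equation*}
|\tilde\tau_i|\le Ce^{-\mu t},\qquad |\tilde s_i|+|\tilde v_i|+|\tilde a_i|\le C(1+t)^{-3/2}.
\end{equation*}
\end{enumerate}
The constants depend only on $R$, the design parameters (including $h,c_0,c_1$), and $(\rho,T_d)$ or $(T,\Delta)$ respectively. They do not depend on $N$.
\end{theorem}

Without shifts, (\ref{dwell}) holds with $\rho=1$ and $T_d=\infty$, since $h\lambda\ge5$. For any given $\rho\ge1$ and $T_d>0$, it holds for large $\lambda$.

\begin{proof}
All constants below are independent of $i$ and $N$. By (\ref{virt}), $|\ddot{\bar e}_i|\le C_0e^{-\mu_2t}$ for some $C_0,\mu_2>0$. Comparison in (\ref{abar}) and induction on $i$ give
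\begin{equation*}
|\bar a_i(t)|\le\max\{R,R/h\}+\frac{C_0}{h}\int_0^te^{-\mu_2\ell}d\ell\le C .
\end{equation*}
By Step~1 above, $\alpha_i,m_i,b_i,\psi_i$ are bounded by $C$. Also $\tau_i^{\rm c}\le C$ under either hypothesis of item~1.

Let $X=\sqrt{1+V}$ and $Z=X+2|\omega|/\tau$, with $Z_0=0$. Note that $|y|\le2X$. Between shifts, (\ref{gdef}), (\ref{EV}), (\ref{Vdot}) and $|z|<\varepsilon$ give
\begin{equation*}
\dot X\le-\frac\lambda3X+\frac{\lambda_1|\omega|}{\sqrt2\,\tau}+\frac{\sqrt2}{h}Z_{i-1}+C .
\end{equation*}
Since $\lambda_1\le9\lambda/5$, we have $\lambda_1/\sqrt2\le4\lambda/3$. Together with (\ref{omega}), this yields
\begin{equation}\label{Zdot}
\dot Z_i\le-\frac\lambda3\Big(Z_i-\frac{3\sqrt2}{h\lambda}Z_{i-1}-C_1\Big),
\end{equation}
where we take $C_1\ge Z_i(0)$ for all $i$.

Now consider a shift from $\tau$ to $\tau^+$. The quantity $X$ is the Euclidean norm of
\begin{equation*}
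\big(1,\ y/2,\ (y+\beta z/h)/2,\ \sqrt{U(z)/(h\tau)}\big),
\end{equation*}
and $y,z$ are continuous, so $X^+\le\rho X+C$. From $\omega^+=\omega+(\tau^+-\tau)(\alpha-b-y)$,
\begin{equation*}
|\omega^+|/\tau^+\le\rho|\omega|/\tau+2(\rho-1)X+C .
\end{equation*}
Hence $Z^+\le(5\rho-4)Z+C_2$. By (\ref{dwell}), there is $B$ so large that $B'=3\sqrt2B/(h\lambda)+C_1$ satisfies
\begin{equation}\label{Bchoice}
(5\rho-4)(e^{-\lambda T_d/3}B+B')+C_2\le B .
\end{equation}

Suppose that $Z_{i-1}\le B$ at all times. By (\ref{Zdot}), $Z_i\le B'\le B$ until the first shift, and by (\ref{Bchoice}), $Z_i\le B$ just after it. If $Z_i\le B$ just after a shift, then (\ref{Zdot}) keeps $Z_i\le B$ and gives $Z_i\le e^{-\lambda T_d/3}B+B'$ just before the next shift. By (\ref{Bchoice}), $Z_i\le B$ after that shift too. Thus $Z_i\le B$ for all $i$ and $t$. This bounds $y_i$, $\omega_i$ and $U(z_i)$, and hence $U'(z_i)$, $a_i$, $p_i$ and $u_i$. Item~1 follows.

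For item~2, item~1 shows that the $a_i$ are uniformly bounded and uniformly Lipschitz. Their restrictions to $[0,T]$ therefore lie in a fixed compact set of continuous functions with $\|a-a(0)\|_T\ge\Delta$. The value $\Omega(T)$ depends only on this restriction, and continuously so. By Lemma~\ref{lem:est} it is positive on that set. Hence $\Omega_i(T)\ge\Omega_*>0$ for all $i$, and (\ref{est}) gives the bound on $\tilde\tau_i$.

Moreover $\omega_i=\tau_ia_i(0)e^{-\lambda t}$. So (\ref{decay}) holds with $t_*=0$ and uniform constants. The second bound of Lemma~\ref{lem:sum} gives
\begin{equation*}
|\tilde s_i(t)|\le C\int_0^t\frac{e^{-\mu\ell}\,d\ell}{(1+t-\ell)^{3/2}}\le\frac{C}{(1+t)^{3/2}} .
\end{equation*}
The bounds on $\tilde v_i$ and $\tilde a_i$ follow from (\ref{chain}), (\ref{zeta}), (\ref{ab}) and (\ref{decay}).
\end{proof}

\section{Comparison with Existing Adaptive Schemes}
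The C-MRAC protocol of~\cite{Wen} measures $a_i$, receives $a_{i-1}$, and applies
\begin{align}
u_i&=a_i+\hat\tau_i\phi_i,\label{old}\\
\dot{\hat\tau}_i&=-\gamma\tilde B^\top P(x_i-x_i^{\rm r})\phi_i-\gamma_{\rm C}(\Omega_a\hat\tau_i-M_a).\label{oldlaw}
\end{align}
Here $P$ is a constant Lyapunov matrix. With $F_c=1/(\kappa s+1)$, let $\chi_c=(1-F_c)a_i/\kappa$ and $\xi_c=F_c(\hat\tau_i\phi_i)$. Then $\Omega_a$ and $M_a$ are integrals of $\chi_c^2$ and $\chi_c\xi_c$ with a forgetting rate of at least $k_L>0$, taken at the past time at which the first integral is largest. Standard MRAC is the case $\gamma_{\rm C}=0$.

\begin{remark}
The identity $\xi_c=\tau_i\chi_c$ used in~\cite{Wen} needs $a_i(0)=0$. If both vehicles keep the same constant acceleration $a\neq0$ with $e_i\equiv0$, then $\phi_i=\xi_c=0$ and $\chi_c=ae^{-t/\kappa}/\kappa$. So (\ref{oldlaw}) drives $\hat\tau_i$ to zero. When $a_i(0)$ is measured, a different filter initialization repairs this. In (\ref{law}), the annihilator $\mathcal A$ does so without that measurement.
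\end{remark}

Let the platoon start in \emph{steady cruise}, that is, $v_i(0)=v_*$, $a_i(0)=0$ and $x_i(0)=x_i^{\rm r}(0)=0$. Then $\chi_c=F_c\dot a_i$, and by (\ref{xdyn}) the error $x_i-x_i^{\rm r}$ is a stable filtered version of $\dot a_i-\phi_i$. Hence (\ref{oldlaw}) satisfies
\begin{equation}\label{quad}
|\dot{\hat\tau}_i(t)|\le L(1+\|\hat\tau_i\|_t)(\|\phi_i\|_t+\|\dot a_i\|_t)^2
\end{equation}
for a constant $L$ fixed by the design. Below, an adaptive law is any causal rule that assigns a locally absolutely continuous $\hat\tau_i$ to the signals $x_i,a_{i-1}$. As in~\cite{Wen}, existence of solutions is presumed for these laws.

\begin{theorem}\label{th:neg}
Consider (\ref{plant}) from steady cruise, without losses, and with the same constant $\tau$ for all followers. Apply (\ref{old}) with any adaptive law satisfying (\ref{quad}).
\begin{enumerate}
\item There are a common initial estimate $\hat\tau_i(0)>0$ and $c>0$ with the following property. For every large $N$ and with all $w_i=0$, some leader input with $\|u_0\|\le1$ gives $\|\tilde s_N\|\ge c\sqrt N$.
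\item Fix $r$ and any common initial estimate, possibly the exact one. There is $C$ such that, for every large $N$ and with $u_0=0$, some disturbances with $\|w_i\|\le C/\sqrt N$ cause a collision.
\end{enumerate}
\end{theorem}
\begin{proof}
In steady cruise $\bar e_i=0$. By (\ref{edyn}), $e_i=Kq_i$, where $q_i=\phi_i-\dot a_i$ and $K(s)=h/(s^2+c_1s+c_0)$.

\emph{Item 1.} With $\delta_i=\tau/\hat\tau_i-1$, (\ref{old}) gives $q_i=\delta_i\dot a_i$. By (\ref{abar}) and (\ref{chain}),
\begin{equation}\label{jerk}
\dot a_i=H^i\dot a_0-\sum_{n=1}^is^3H^nKq_{i-n+1}.
\end{equation}
Each $s^3H^nK$ is stable and proper, and $hsH=1-H$. So $K_1=\sum_n\|s^3H^nK\|$ is finite by Lemma~\ref{lem:sum}.

Take $\delta_i(0)=\delta\in(0,1)$ with $4\delta K_1\le1$. Let $\dot a_0=\eta=\eta_0/\sqrt N$ on $[0,2h\sqrt N]$, and $\dot a_0=0$ afterwards. Then $\|u_0\|\le(2h+\tau_0)\eta_0\le1$ for small $\eta_0>0$. As long as $|\delta_i-\delta|\le\delta^2$ for all $i$, (\ref{jerk}) yields
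\begin{equation*}
|\dot a_i|\le2\eta,\qquad |\dot a_i-H^i\dot a_0|\le4\delta K_1\eta .
\end{equation*}
During that time $\hat\tau_i\in[\tau/3,\tau]$ and $|\phi_i|\le6\eta$, so (\ref{quad}) gives $|\dot\delta_i|\le C\eta_0^2/N$. If $2hC\eta_0^2<\delta^2$, continuity shows that these bounds hold on all of $[0,2hN]$. There $|q_i-\delta H^i\dot a_0|\le(2+4K_1)\delta^2\eta$, and (\ref{chain}) gives
\begin{equation}\label{lower}
|\tilde s_N+N\delta KH^{N+1}\dot a_0|\le N\|K\|(2+4K_1)\delta^2\eta .
\end{equation}

Let $\Gamma$ be a sum of $N+1$ independent exponential random variables of mean $h$. Then
\begin{equation*}
(H^{N+1}\dot a_0)(t)=\eta\Pr(t-2h\sqrt N\le\Gamma\le t).
\end{equation*}
Let $t_N=hN+h\sqrt N$. For each fixed $\ell$, the central limit theorem shows that this probability at $t=t_N-\ell$ tends to the same $p_*>0$. By dominated convergence, $(KH^{N+1}\dot a_0)(t_N)/\eta\to p_*h/c_0$. Choose $\delta$ so small that also $\|K\|(2+4K_1)\delta<p_*h/(2c_0)$, and then choose $\eta_0$. Now (\ref{lower}) gives $|\tilde s_N(t_N)|\ge c\sqrt N$ for large $N$.

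\emph{Item 2.} We prescribe a motion and then find the disturbances that produce it. Let $\Phi$ be smooth and supported in $[1,2]$, with $\min\Phi'<-v_*-(r+1)/h$. Set
\begin{equation*}
\tilde s_i(t)=\frac{i}{\sqrt N}\Phi(\vartheta),\qquad \vartheta=\frac{t-hi}{\sqrt N}.
\end{equation*}
With $\epsilon_N=h/\sqrt N$, the first identity in (\ref{chain}) reads
\begin{equation*}
\sqrt N e_i=-\Phi(\vartheta+\epsilon_N)+i\big[\Phi(\vartheta+\epsilon_N)-\Phi(\vartheta)-\epsilon_N\Phi'(\vartheta)\big].
\end{equation*}
By Taylor's theorem, the bracket and its first two time derivatives are $O(1/N)$. So $e_i,\dot e_i,\ddot e_i$ are $O(N^{-1/2})$, uniformly in $i\le N$. Also $\dot a_i=O(1/N)$, and (\ref{edyn}) gives $\phi_i=O(N^{-1/2})$.

These signals vanish outside $J_i=[h(i-1)+\sqrt N,\ hi+2\sqrt N]$. Let $\hat\tau_i$ be the response of the adaptive law to this motion. By (\ref{quad}), it is constant before $J_i$. By Gronwall's inequality, it is bounded on $J_i$ uniformly in $i$ and $N$. Hence $w_i=\tau\dot a_i-\hat\tau_i\phi_i$ is $O(N^{-1/2})$, and with this disturbance the motion solves (\ref{plant}) and (\ref{old}). Finally,
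\begin{equation*}
d_N=hv_N+e_N=h\big(v_*+\Phi'(\vartheta)\big)+O(N^{-1/2}),
\end{equation*}
which falls below $-r$ for large $N$.
\end{proof}

In item~1 the acceleration of the leader is bounded, as~\cite{Wen} requires, but its velocity is not. In item~2 the leader simply cruises. Under the proposed protocol, (\ref{tube}) holds in both scenarios, and Corollary~\ref{cor} excludes the collision of item~2 whenever $18\varepsilon<r+hv_*$.

\section{Conclusions}
We gave an adaptive platooning protocol that needs no acceleration measurement in the followers. In the nominal setting it tracks the reference model and, under finite excitation, estimates the powertrain time constants correctly. Under input disturbances, message losses and shifts at known instants, it keeps a platoon of any length within a prescribed distance of the virtual platoon. The existing composite protocol has no such length-independent bound. The results are analytical, and no simulations or experiments are reported. Sensor noise, actuator delay and input saturation are not covered and remain to be studied.

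\begin{thebibliography}{99}
\bibitem{WB} P. Wijnbergen and B. Besselink, ``Existence of decentralized controllers for vehicle platoons: On the role of spacing policies and available measurements,'' \emph{Syst. Control Lett.}, vol. 145, 104796, 2020.
\bibitem{LB1} D. Liu, B. Besselink, S. Baldi, W. Yu, and H. L. Trentelman, ``An adaptive disturbance decoupling perspective to longitudinal platooning,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 668--673, 2022.
\bibitem{LB2} D. Liu, B. Besselink, S. Baldi, W. Yu, and H. L. Trentelman, ``Output-feedback design of longitudinal platooning with adaptive disturbance decoupling,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 3104--3109, 2022.
\bibitem{CL} Q. Wen, D. Liu, J. Wang, and S. Baldi, ``An adaptive longitudinal platooning design based on concurrent learning,'' arXiv:2608.06840.
\bibitem{Wen} Q. Wen, S. Baldi, J. Wang, W. Yu, and D. Liu, ``Correct online estimation of the powertrain time constants in adaptive vehicular platooning,'' arXiv:2608.06835.
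\bibitem{Cho} N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, ``Composite model reference adaptive control with parameter convergence under finite excitation,'' \emph{IEEE Trans. Autom. Control}, vol. 63, pp. 811--818, 2018.
\bibitem{Saoud} A. Saoud, R. S. Johnson, and R. G. Sanfelice, ``Robust hybrid finite-time parameter estimation without persistence of excitation,'' arXiv:2603.02534.
\bibitem{Paul} C. K. Paul, K. Nath, I. N. Kar, D. Efimov, and R. Ushirobira, ``Robust fixed-time model reference adaptive control,'' arXiv:2604.20234.
\bibitem{Pandey} A. C. Pandey, S. Basu Roy, and S. Baldi, ``Adaptive control of heterogeneous platoons with guaranteed collision avoidance,'' arXiv:2508.20493.
\bibitem{Verginis} C. K. Verginis, C. P. Bechlioulis, D. V. Dimarogonas, and K. J. Kyriakopoulos, ``Robust distributed control protocols for large vehicular platoons with prescribed transient and steady state performance,'' arXiv:1701.06438.
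\bibitem{BB} T. Berger and B. Besselink, ``String stability and guaranteed safety via funnel cruise control for vehicle platoons,'' arXiv:2405.07262.
\bibitem{Trakas} P. S. Trakas, C. P. Bechlioulis, and T. Berger, ``Safe platooning under input constraints with link-wise velocity string stability,'' arXiv:2610.39964.
\bibitem{BJ} B. Besselink and K. H. Johansson, ``String stability and a delay-based spacing policy for vehicle platoons subject to disturbances,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 4376--4391, 2017.
\bibitem{FS} A. Farnam and A. Sarlette, ``About string stability of a vehicle chain with unidirectional controller,'' arXiv:1810.12616.
\bibitem{KKK} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
\bibitem{Kreis} G. Kreisselmeier, ``Adaptive observers with exponential rate of convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 22, pp. 2--8, 1977.
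\bibitem{IRS} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, pp. 471--493, 2002.
\bibitem{Tee} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol. 45, pp. 918--927, 2009.
\bibitem{Fliess} M. Fliess and H. Sira-Ram\'irez, ``An algebraic framework for linear identification,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 9, pp. 151--168, 2003.
\end{thebibliography}

\end{document}
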